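# A SHORT PROOF OF THE FORMULA FOR THE GENERALIZED CLARKE EPIDERIVATIVE OF THE EXTREMUM MULTIFUNCTION IN MULTI-OBJECTIVE CONVEX DISCRETE OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Toan's formula for the generalized Clarke epiderivative of the extremum multifunction of a finite-dimensional multi-objective convex discrete optimal control problem with linear dynamics. The hypotheses are differentiability of the costs at the reference process, the domination property, an interiority condition and a kernel condition. The gradient inequality places the epigraph of the problem inside that of its linearization, and the latter is shown to be the closed cone generated by the former. Neither directional compactness nor an intersection rule for tangent cones is used, and relative interiors suffice in the interiority condition. Examples show that neither of the last two conditions can be omitted.

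*2020 Mathematics Subject Classification.* Primary: 49K40, 49J53; Secondary: 90C29, 90C31, 93C55.

*Key words and phrases.* Multi-objective discrete optimal control, extremum multifunction, generalized Clarke epiderivative, gradient inequality, sensitivity analysis.

## 1. Introduction

In a parametric optimization problem with several objectives, the role of the value function is played by the extremum multifunction, which assigns to each parameter the set of efficient values. Tanino [13, 14] and Shi [12] studied this multifunction through its contingent derivative. Derivatives built from the epigraph were developed by Jahn and Rauh [10], Bednarczuk and Song [4], and Chen and Jahn [6]. The generalized Clarke epiderivative is due to L. Chen [5], and Chuong and Yao [8] computed it for extremum multifunctions of parametric vector optimization problems.

For discrete optimal control with one objective, subgradients of the value function were studied by Chieu and Yao [7] and, in the convex case, by An and Toan [1]. Toan [15, Theorem 4.1] treated convex problems with several objectives and linear dynamics. Under differentiability, domination, interiority and kernel assumptions, that theorem identifies the generalized Clarke epiderivative of the extremum multifunction with the extremum multifunction of the linearized problem. It is deduced from a result on mathematical programming [15, Theorem 3.2]. Other derivatives of such multifunctions were later considered in [16, 17].

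The proof in [15] is the only one known to us. It introduces an auxiliary constraint multifunction and proves it directionally compact by means of Shi's TP-cone. It then applies a theorem of Wu [18] on tangent cones to intersections, and follows difference quotients through the tangent cones to a graph and an epigraph. The related chain rule of Bao and Cao [3, Proposition 3.6], which concerns Dini derivatives and assumes a semi-derivable constraint mapping, is also proved by extracting convergent difference quotients.

In this paper we show that convexity makes this apparatus unnecessary. Move the reference point to the origin. Let $E$ be the epigraph of the multifunction of feasible values, and let $P$ be the corresponding epigraph for the linearized problem. A convex function lies above its linearization, so $E\subset P$, with no passage to a limit. The kernel condition makes the cone $P$ closed. The interiority condition allows each point of $P$ to be approached by differentiating the objective along feasible segments. Hence $P=\operatorname{cl}\operatorname{cone}E$, and the formula follows.

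The formula, the reduction to a programming problem and the use of the domination property are taken from [15]. The devices used for closedness and for approximation are classical: they underlie Theorems 9.1 and 6.5 of Rockafellar [11], and we carry out both in full. Our contribution is to combine them with the gradient inequality so that they give the whole theorem. The proof needs only relative interiors in the interiority condition, so fixed endpoints are not excluded.

Section 2 states the problem and lists the elementary facts that we use. Section 3 proves the formula for a programming problem. Section 4 deduces the theorem for the control problem and gives an example.

## 2. Problem formulation and preliminaries

We describe the control problem, rewrite it as a programming problem, and then recall the required notions. All spaces are finite-dimensional. For $y,y'\in\mathbb R^s$, the inequality $y\le y'$ means $y'-y\in\mathbb R^s_+$. The set of efficient points of $B\subset\mathbb R^s$ is
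$$
\operatorname{Min}B=\{y\in B:\ y'\in B \text{ and } y'\le y \text{ imply } y'=y\}.
$$

### 2.1. The control problem

Let $w=(w_0,\dots,w_{N-1})\in W=\prod_{k=0}^{N-1}W_k$ be a parameter. A process is a pair
$$
z=(x,u)\in Z=\prod_{k=0}^{N}X_k\times\prod_{k=0}^{N-1}U_k .
$$
We seek the efficient values of $f=(f^1,\dots,f^s)$, where
$$
f^i(w,z)=\sum_{k=0}^{N-1}h^i_k(x_k,u_k,w_k)+h^i_N(x_N), \tag{1}
$$
over the processes satisfying
$$
x_{k+1}=A_kx_k+B_ku_k+T_kw_k\qquad(0\le k<N), \tag{2}
$$
$$
x_0\in C_0,\qquad x_N\in C_N,\qquad u_k\in\Omega_k\qquad(0\le k<N). \tag{3}
$$
Here $A_k,B_k,T_k$ are linear mappings into $X_{k+1}$, and the functions $h^i_0,\dots,h^i_N$ are real-valued and convex. The sets $C_0\subset X_0$, $C_N\subset X_N$ and $\Omega_k\subset U_k$ are nonempty and convex. They need not be closed.

### 2.2. Reduction to a programming problem

Put $X=X_1\times\dots\times X_N$, and define $M:Z\to X$, $T:W\to X$ and $\Omega\subset Z$ by
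$$
\begin{gathered}
Mz=(x_{k+1}-A_kx_k-B_ku_k)_{k=0}^{N-1},\qquad Tw=(T_kw_k)_{k=0}^{N-1},\\
\Omega=C_0\times X_1\times\dots\times X_{N-1}\times C_N\times\Omega_0\times\dots\times\Omega_{N-1}.
\end{gathered} \tag{4}
$$
The feasible values and the *extremum multifunction* of (1)–(3) are then
$$
F(w)=\{f(w,z):\ Mz=Tw,\ z\in\Omega\},\qquad \mathcal F(w)=\operatorname{Min}F(w). \tag{5}
$$

### 2.3. Some facts from convex and variational analysis

The *Clarke tangent cone* $T^C(D;\bar a)$ to a set $D$ at $\bar a\in D$ (see [9]) consists of the vectors $v$ with the following property: whenever $t_n\downarrow0$ and $a_n\to\bar a$ in $D$, there are $v_n\to v$ such that $a_n+t_nv_n\in D$. It depends only on the part of $D$ near $\bar a$.

**Definition 2.1.** The epigraph of $G:W\rightrightarrows\mathbb R^s$ is $\operatorname{epi}G=\{(w,y):y\in G(w)+\mathbb R^s_+\}$. For $\bar y\in G(\bar w)$, the *generalized Clarke epiderivative* of $G$ at $(\bar w,\bar y)$ is given by
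$$
D^CG(\bar w,\bar y)(w)=\operatorname{Min}\{y:\ (w,y)\in T^C(\operatorname{epi}G;(\bar w,\bar y))\}.
$$

**Definition 2.2.** The multifunction $F$ has the *domination property around* $\bar w$ if $F(w)\subset\mathcal F(w)+\mathbb R^s_+$ for all $w$ in a neighborhood of $\bar w$.

We write $\operatorname{ri}$ for the relative interior, and $\operatorname{cone}D=\{\lambda d:\lambda\ge0,\ d\in D\}$. The proof uses three textbook facts.

**(F1)** If $D$ is convex and $\bar a\in D$, then $T^C(D;\bar a)$ equals $T(D;\bar a):=\operatorname{cl}\operatorname{cone}(D-\bar a)$. See [2, Section 4.2].

**(F2)** *Line segment principle.* If $R$ is convex, $a\in\operatorname{cl}R$ and $b\in\operatorname{ri}(\operatorname{cl}R)$, then $(1-\lambda)a+\lambda b\in R$ for $0<\lambda\le1$. See [11, Theorems 6.1 and 6.3]. In particular, if $R$ is a convex cone, then $a+\varepsilon b\in R$ for all $\varepsilon>0$.

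**(F3)** *Gradient inequality.* If a convex function $\varphi$ is differentiable at $\bar a$, then $\varphi(a)\ge\varphi(\bar a)+\nabla\varphi(\bar a)(a-\bar a)$ for all $a$. See [11, Theorem 25.1].

We also note that every $B\subset\mathbb R^s$ satisfies
$$
\operatorname{Min}(B+\mathbb R^s_+)=\operatorname{Min}B. \tag{6}
$$
Indeed, let $b\in B$ and $r\ge0$. If $b+r$ is efficient in $B+\mathbb R^s_+$, then $r=0$ and $b$ is efficient in $B$. Conversely, if $y\in\operatorname{Min}B$ and $b+r\le y$, then $b=y$ and $r=0$.

## 3. The epiderivative of the extremum multifunction in a multi-objective parametric programming problem

In this section $M:Z\to X$ and $T:W\to X$ are arbitrary linear mappings, and $\Omega\subset Z$ is any convex set. The mapping $f:W\times Z\to\mathbb R^s$ is $\mathbb R^s_+$-convex, which means that its components are convex. Define $F$ and $\mathcal F$ by (5). Fix a point $(\bar w,\bar z)$ of the feasible set
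$$
S=\{(w,z):\ Mz=Tw,\ z\in\Omega\},
$$
and consider the closed convex cone
$$
L=\{(w,z):\ Mz=Tw,\ z\in T(\Omega;\bar z)\}.
$$

**Lemma 3.1.** *If $\ker M\cap T(\Omega;\bar z)=\{0\}$, then there is a constant $c$ such that $\|z\|\le c\|w\|$ for all $(w,z)\in L$.*

*Proof.* The unit vectors of $T(\Omega;\bar z)$ form a compact set on which $M$ does not vanish, so $\|Mz\|\ge m$ on this set for some $m>0$. By homogeneity, $m\|z\|\le\|Mz\|=\|Tw\|\le\|T\|\,\|w\|$ on $L$. $\square$

The next theorem contains [15, Theorem 3.2], in which $\Omega$ is closed and (i) is assumed with the interior in place of the relative interior.

**Theorem 3.2.** *Let $\bar y=f(\bar w,\bar z)\in\mathcal F(\bar w)$, let $F$ have the domination property around $\bar w$, and let $f$ be Fréchet differentiable at $(\bar w,\bar z)$. Suppose that*

(i) *$Mz^0=Tw^0$ for some $w^0\in W$ and $z^0\in\operatorname{ri}T(\Omega;\bar z)$;*

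(ii) *$\ker M\cap T(\Omega;\bar z)=\{0\}$.*

*Then, for every $w\in W$,*
$$
D^C\mathcal F(\bar w,\bar y)(w)=\operatorname{Min}\{\nabla f(\bar w,\bar z)(w,z):\ Mz=Tw,\ z\in T(\Omega;\bar z)\}. \tag{7}
$$

*Proof.* Since $M\bar z=T\bar w$, we may translate the variables and the objective so that $\bar w=0$, $\bar z=0$ and $\bar y=0$. Put $g=\nabla f(0,0)$ and
$$
\begin{aligned}
E&=\{(w,y):\ y\ge f(w,z)\text{ for some $z$ with }(w,z)\in S\},\\
P&=\{(w,y):\ y\ge g(w,z)\text{ for some $z$ with }(w,z)\in L\}.
\end{aligned}
$$
The set $E=\operatorname{epi}F$ is convex, being a projection of the convex set $\{(w,z,y):(w,z)\in S,\ y\ge f(w,z)\}$. By domination, $E$ coincides with $\operatorname{epi}\mathcal F$ near the origin. Thus (F1) gives $T^C(\operatorname{epi}\mathcal F;0)=\operatorname{cl}\operatorname{cone}E$. In view of (6), it suffices to prove that
$$
\operatorname{cl}\operatorname{cone}E=P. \tag{8}
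$$

*The inclusion $\subset$.* We have $S\subset L$, and $f\ge g$ by (F3). Hence $E$ lies in the cone $P$, and we need only check that $P$ is closed. Let $(w_n,y_n)\to(w,y)$, where $y_n\ge g(w_n,z_n)$ and $(w_n,z_n)\in L$. By Lemma 3.1, the sequence $(z_n)$ has a cluster point $z$. Then $(w,z)\in L$ and $y\ge g(w,z)$, so $(w,y)\in P$.

*The inclusion $\supset$.* A point of $P$ has the form $(w,g(w,z)+r)$ with $(w,z)\in L$ and $r\ge0$. For $\varepsilon>0$, put $(w_\varepsilon,z_\varepsilon)=(w,z)+\varepsilon(w^0,z^0)$. Then $Mz_\varepsilon=Tw_\varepsilon$, and $z_\varepsilon\in\operatorname{cone}\Omega$ by (F2). Since $\Omega$ is convex and contains $0$, we have $(tw_\varepsilon,tz_\varepsilon)\in S$ for all small $t>0$. For these $t$,
$$
\Big(w_\varepsilon,\ \frac{f(tw_\varepsilon,tz_\varepsilon)}{t}+r\Big)\in\frac1t\,E\subset\operatorname{cone}E .
$$
Letting first $t\downarrow0$ and then $\varepsilon\downarrow0$, we obtain $(w,g(w,z)+r)\in\operatorname{cl}\operatorname{cone}E$. $\square$

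The argument has two by-products, which are not needed for the proof of Theorem 4.1.

**Corollary 3.3.** (a) *If $\Omega$ is closed and* (ii) *holds, then $f(\bar w,\bar z)\in\mathcal F(\bar w)$ and $F$ has the domination property around $\bar w$.*

(b) *If all hypotheses of Theorem 3.2 other than differentiability hold, then* (7) *is valid with $\nabla f(\bar w,\bar z)(w,z)$ replaced by the one-sided directional derivative $f'((\bar w,\bar z);(w,z))$.*

*Proof.* (a) Since $S-(\bar w,\bar z)\subset L$, Lemma 3.1 gives $\|z-\bar z\|\le c\|w-\bar w\|$ on $S$. So $F(\bar w)$ is the single point $f(\bar w,\bar z)$, and each feasible set $\{z:(w,z)\in S\}$ is compact. Finite convex functions are continuous [11, Corollary 10.1.1], so each $F(w)$ is compact. Given $y\in F(w)$, minimize the sum of the coordinates over $\{y'\in F(w):y'\le y\}$. Any minimizer is an efficient point of $F(w)$ lying below $y$.

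(b) The proof of (8) uses only that $g$ is continuous and positively homogeneous, that $g\le f$, and that $f(tv)/t\to g(v)$ as $t\downarrow0$ for every $v$. The directional derivative $g=f'(0;\cdot)$ has these properties, because the components of $f$ are finite and convex [11, Theorems 23.1 and 23.4, Corollary 10.1.1]. $\square$

We end the section by checking that neither (i) nor (ii) can be deleted from Theorem 3.2.

**Example 3.4.** Take $s=1$, $f\equiv0$ and $(\bar w,\bar z)=(0,0)$. The efficiency, domination and differentiability hypotheses then hold trivially.

(a) Let $W=\mathbb R$, $Z=X=\mathbb R^2$, $Mz=z$, $Tw=(w,0)$ and $\Omega=\{z:z_2\ge z_1^2\}$. Condition (ii) holds. We have $\operatorname{epi}\mathcal F=\{0\}\times\mathbb R_+$ and $T(\Omega;0)=\{z:z_2\ge0\}$. At $w=1$, the left side of (7) is empty and the right side is $\{0\}$.

(b) Let $W=X=\mathbb R^2$, $Z=\mathbb R^3$, $Mz=(z_1,z_2)$ and $Tw=w$. Let $\Omega$ be the closed convex cone $\{z:z_2\ge0,\ z_3\ge0,\ z_1^2\le z_2z_3\}$. Condition (i) holds with $z^0=(0,1,1)$. We have $T(\Omega;0)=\Omega$ and
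$$
M\Omega=\{w:w_2>0\}\cup\{0\},\qquad \operatorname{epi}\mathcal F=M\Omega\times\mathbb R_+ .
$$
At $w=(1,0)$, the left side of (7) is $\{0\}$ and the right side is empty.

## 4. The epiderivative of the extremum multifunction in a multi-objective parametric discrete optimal control problem

We return to problem (1)–(3). Let $\bar z=(\bar x,\bar u)$ be a feasible process for the parameter $\bar w$. For $w\in W$, denote by $\mathcal L(w)$ the set of processes $(x,u)$ that satisfy the state equation (2) together with
$$
x_0\in T(C_0;\bar x_0),\qquad x_N\in T(C_N;\bar x_N),\qquad u_k\in T(\Omega_k;\bar u_k)\quad(0\le k<N). \tag{9}
$$
The linearized objective $\ell=(\ell^1,\dots,\ell^s)$ is
$$
\ell^i(w,x,u)=\sum_{k=0}^{N-1}\Big(\frac{\partial h^i_k}{\partial x_k}x_k+\frac{\partial h^i_k}{\partial u_k}u_k+\frac{\partial h^i_k}{\partial w_k}w_k\Big)+\nabla h^i_N(\bar x_N)\,x_N ,
$$
where the partial derivatives of $h^i_k$ are evaluated at $(\bar x_k,\bar u_k,\bar w_k)$. We use two assumptions.

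**(A1)** For some $w\in W$, equation (2) has a solution $(x,u)$ with $x_0\in\operatorname{ri}T(C_0;\bar x_0)$, $x_N\in\operatorname{ri}T(C_N;\bar x_N)$ and $u_k\in\operatorname{ri}T(\Omega_k;\bar u_k)$ for $0\le k<N$.

**(A2)** $\mathcal L(0)=\{0\}$.

Assumption (A2) is that of [15]. Assumption (A1) is implied by its counterpart in [15], which requires interior points. The following result therefore contains [15, Theorem 4.1]. As in formula (22) of that paper, the direction $w$ is fixed and the variations $(x,u)$ obey the state equation.

**Theorem 4.1.** *Let $\bar y=f(\bar w,\bar z)\in\mathcal F(\bar w)$, and let $F$ have the domination property around $\bar w$. For $1\le i\le s$ and $0\le k<N$, let $h^i_k$ be Fréchet differentiable at $(\bar x_k,\bar u_k,\bar w_k)$ and $h^i_N$ at $\bar x_N$. If* (A1) *and* (A2) *hold, then, for every $w\in W$,*
$$
D^C\mathcal F(\bar w,\bar y)(w)=\operatorname{Min}\{\ell(w,x,u):\ (x,u)\in\mathcal L(w)\}. \tag{10}
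$$

*Proof.* Take $M$, $T$ and $\Omega$ from (4). By (1), the components of $f$ are convex and differentiable at $(\bar w,\bar z)$, and $\nabla f(\bar w,\bar z)=\ell$.

For finitely many convex sets $D_j$ containing $0$, we have $\operatorname{cone}\prod_jD_j=\prod_j\operatorname{cone}D_j$, because the sets $\lambda D_j$ increase with $\lambda\ge0$. Closures and relative interiors also commute with finite products. Hence $T(\Omega;\bar z)$ is described by (9), and its relative interior is described by (9) with each cone replaced by its relative interior.

Since $Mz=Tw$ is the state equation (2), assumptions (A1) and (A2) are conditions (i) and (ii) of Theorem 3.2, and (10) is (7). $\square$

When $C_0$, $C_N$ and the $\Omega_k$ are closed, Corollary 3.3(a) shows that the efficiency and domination hypotheses follow from (A2). We use this in the following problem with fixed endpoints.

**Example 4.2.** Let $N=s=2$, and let all states, controls and parameters be scalar. Consider the objective
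$$
f(w,x,u)=\big(e^{u_0}+x_1^2,\ e^{u_1}+x_1^2\big)
$$
under the constraints
$$
x_{k+1}=x_k+u_k-w_k,\quad u_k\in[0,1]\quad(k=0,1),\qquad x_0=x_2=0 .
$$
Take $\bar w=0$ and $\bar z=0$, so that $\bar y=(1,1)$. The set $\mathcal L(w)$ is given by
$$
x_0=x_2=0,\qquad x_1=u_0-w_0,\qquad u_0,u_1\ge0,\qquad u_0+u_1=w_0+w_1 .
$$
Thus (A2) holds. Assumption (A1) holds with $x=0$ and $u=w=(1,1)$. Its counterpart in [15] fails, since the tangent cones at the endpoints have empty interior.

Here $\ell(w,x,u)=(u_0,u_1)$. Distinct vectors with the same coordinate sum are incomparable, so Theorem 4.1 yields
$$
D^C\mathcal F(\bar w,\bar y)(w)=\{y\in\mathbb R^2_+:\ y_1+y_2=w_0+w_1\}.
$$
This set is a segment if $w_0+w_1>0$, the origin if $w_0+w_1=0$, and empty otherwise.
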